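\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption (A)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Er}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Stopping via Randomized Neural Networks\\ of Polylogarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares Monte Carlo with a random, untrained hidden layer prices options on thousands of assets with few neurons, but its guarantees do not say how the width must grow with the number $d$ of assets. We show that a power of $\log d$ suffices once each hidden weight is drawn as a signed sum of simulated deltas of the payoff. This holds at any fixed accuracy, for Gaussian risk factors with arbitrary correlations and all Bermudan payoffs of bounded gross delta, including path-dependent ones. It extends to American options with convex payoffs on Black--Scholes. The number of simulated paths is also polylogarithmic, and only linear regressions are solved. Moreover, we determine the worst-case loss of fully trained networks of width $(\log d)^{\kappa}$ and show that randomized networks of width $(\log d)^{2\kappa}$ attain it, both up to factors depending only on the number of dates. The proofs rest on a new inequality for tensors whose random matrix slices have approximately low rank.
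\end{abstract}

\section{Introduction}

The holder of an American option must repeatedly compare its payoff with the value of waiting. When the option is written on many assets, this continuation value is usually estimated by regressing simulated cash flows on basis functions \citep{LS,TVR}. There are of order $d^k$ polynomials of degree $k$ in $d$ assets, which is too many already for $k=2$ and a few hundred assets. Neural networks avoid the choice of a basis \citep{KKT,BCJ}, but they lead to a non-convex training problem.

\citet{HKRT} proposed to draw the hidden layer at random and to fit only the output layer. With at most $20$ neurons, their algorithms give competitive prices for up to $2000$ assets. Their convergence theorems let the width tend to infinity with $d$ fixed. Two questions raised by the experiments therefore remain. How slowly may the width grow with $d$? And how much is lost by not training the hidden layer?

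In this paper we address both questions for payoffs of bounded gross delta, meaning that the absolute sensitivities to the individual assets have a bounded sum. Max calls, min puts, basket options and geometric puts are of this kind. We assume nothing on the correlations and no smoothness of the solution beyond what follows from the payoff.

Hidden weights that ignore the payoff need a width of order at least $d$ on this class (Remark~\ref{rem:iso}). We instead sample the weights from pathwise deltas of the payoff, which requires no optimization and no knowledge of the stopping rule. Then $(\log d)^{2(k-1)+o(1)}$ neurons do the work of all $d^k$ polynomials of degree $k$. The corresponding width for trained networks is of order $(\log d)^{k-1}$, and further layers do not reduce it. In this worst-case sense, not training the hidden layer at most squares the width.

Our results concern the dependence on $d$ at fixed accuracy. The constants are large, the bounds are not polynomial in the inverse accuracy, and we report no experiments.

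\section{Optimal stopping via delta-randomized neural networks}

\subsection{Bermudan options and optimal stopping}

Let $N\ge2$, let $\xi=(\xi_1,\dots,\xi_N)$ consist of independent standard Gaussian vectors in $\R^p$, and let $\F_n=\sigma(\xi_1,\dots,\xi_n)$. We fix vectors $a_1,\dots,a_d\in\R^p$ of Euclidean norm $|a_i|\le1$ and regard $\langle a_i,\xi_n\rangle$ as the shock to asset $i$ in period $n$. Every correlation matrix arises in this way. We speak of a \emph{$q$-factor model} if the $a_i$ become pairwise orthogonal after projecting out a subspace of dimension $q$. Independent assets have $q=0$.

The discounted payoffs $Z_0,\dots,Z_N$ are adapted and may depend on the whole past. The option values $U_n$ and continuation values $c_n$ are given by
\[
U_N=Z_N,\qquad c_n=\E[U_{n+1}\mid\F_n],\qquad U_n=\max(Z_n,c_n).
\]
The \emph{loss} of a stopping time $\tau$ is $U_0-\E Z_\tau\ge0$.

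\subsection{Payoffs of bounded gross delta}

For $v\in\R^p$ let $|v|_a=\inf\{\sum_i|\delta_i|:v=\sum_i\delta_ia_i\}$. This is the smallest gross position with exposure $v$. For $v=(v_1,\dots,v_N)\in\R^{Np}$ let $\|v\|_a=(\sum_n|v_n|_a^2)^{1/2}$, and note that $\|v\|_a\ge|v|$. Gradients are taken with respect to $\xi$.

\begin{assumption}
Each $Z_n$ lies in the Gaussian Sobolev space $W^{1,2}$, and
\[
\Lambda:=\max_{0\le n\le N}\max\big(|Z_n|,\|\nabla Z_n\|_a\big)\quad\text{satisfies}\quad\|\Lambda\|_{L^4}\le L.
\]
\end{assumption}

If $Z_n$ is a smooth function of the shocks, with partial derivative $\delta_{i,l}$ in the shock to asset $i$ in period $l$, then $\|\nabla Z_n\|_a^2\le\sum_l(\sum_i|\delta_{i,l}|)^2$. Examples are given in Section~\ref{sec:am}.

We consider two classes of problems satisfying (A). The \emph{general} class contains all of them. In the \emph{Markovian} class, $Z_n$ is a function of $\xi_1+\dots+\xi_n$, as for path-independent payoffs on Black--Scholes. We set
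\[
\Er_k=\frac{\rho^k}{\sqrt k},\qquad
\rho=\begin{cases}1&\text{for the general class},\\ \sqrt{1-1/N}&\text{for the Markovian class}.\end{cases}
\]
Polynomials of degree $k$ in all the variables approximate $c_n$ in $L^2$ to within $L\Er_{k+1}$ (Lemma~\ref{lem:delta}).

\subsection{Sampling the hidden layer}

Let $\Pi_n$ be the projection of $\R^{Np}$ onto the first $n$ periods. To draw a \emph{normalized delta} for date $n$, simulate a path, choose $\ell$ uniformly in $\{n+1,\dots,N\}$ and set
\[
\Delta=\Pi_n\nabla Z_\ell/|\nabla Z_\ell|,\qquad\text{with }0/0=0.
\]
Fix an integer $k\ge1$. A \emph{delta neuron} for date $n$ is the function
\begin{equation}\label{eq:neuron}
\phi(\xi)=(\langle w,\xi\rangle-b)_+,\qquad w=\frac1{2k}\sum_{l=1}^k\zeta_l\Delta_l,
\end{equation}
where the normalized deltas $\Delta_l$, the uniform signs $\zeta_l$ and the standard Gaussian bias $b$ are independent. On Black--Scholes with a path-independent payoff, $\langle w,\xi\rangle$ is an affine function of the current log-prices. For a max call it involves at most $k$ stocks.

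\subsection{Algorithm}

Algorithm~\ref{alg} is the randomized least squares Monte Carlo method (RLSM) of \citet{HKRT} with delta neurons. For the statistical analysis we also clip values and use fresh paths at each date.

\begin{algorithm}[ht]
\caption{Delta-randomized least squares Monte Carlo ($\Delta$RLSM)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} order $k$, width $K$, sample size $m$, clipping level $\beta$
\STATE \textbf{Output:} stopping time $\hat\tau_0$
\STATE \textbf{1:} clip all payoffs to $[-\beta,\beta]$ and set $\hat\tau_N=N$
\STATE \textbf{2:} for $n=N-1,\dots,0$
\STATE \quad\textbf{a:} draw independent delta neurons $\phi_1,\dots,\phi_K$ for date $n$
\STATE \quad\textbf{b:} on $m$ fresh paths, regress $Z_{\hat\tau_{n+1}}$ on $1,\phi_1,\dots,\phi_K$ by least squares
\STATE \quad\textbf{c:} let $\hat c_n$ be the fitted function, clipped to $[-\beta,\beta]$
\STATE \quad\textbf{d:} set $\hat\tau_n=n$ if $Z_n\ge\hat c_n$, and $\hat\tau_n=\hat\tau_{n+1}$ otherwise
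\end{algorithmic}
\end{algorithm}

The algorithm simulates $N(kK+m)$ paths. Averaging $Z_{\hat\tau_0}$ over $m'$ further paths estimates the price with an additional error of order $L/\sqrt{m'}$.

\subsection{Guarantees of convergence}

The precise version of our main result is Theorem~\ref{thm:main} in Appendix~\ref{app:conv}.

\begin{theorem}[informal]
Fix $N$ and $k$. As $d\to\infty$, Algorithm~\ref{alg} with $(\log d)^{2(k-1)+o(1)}$ neurons and paths has expected loss at most $L(5^N\Er_{k+1}+o(1))$, uniformly over all correlations and all payoffs satisfying (A). In a $q$-factor model, the width needed for a given accuracy does not depend on $d$.
\end{theorem}

The degree-$j$ part of $c_n$ is described by a tensor with $j$ arguments. Assumption (A) forces any two arguments to interact through about $\log d$ dimensions. The tree inequality of Appendix~\ref{app:tree} shows that the tensor then occupies no more dimensions than if its arguments were linked by the $j-1$ edges of a tree. Each edge has two ends, which gives the exponent $2(j-1)$.

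\section{American options on Black--Scholes}\label{sec:am}

Let $W$ be a Brownian motion in $\R^p$, let $|a_i|=1$, and let
\[
S^i_t=S^i_0\exp\big((\mu_i-\sigma_i^2/2)t+\sigma_i\langle a_i,W_t\rangle\big),\qquad 0\le t\le1.
\]
The interest rate $r_0$ and all $\mu_i,\sigma_i$ are bounded in absolute value by $\bar b$. The discounted payoff is $e^{-r_0t}g(S_t)$, where $g$ is convex with a measurable subgradient $\partial g$. We assume that
\begin{equation}\label{eq:am}
|g(S_t)|+\sum_iS^i_t|\partial_ig(S_t)|\le\Lambda_0\quad\text{for all }t,\qquad\|\Lambda_0\|_{L^4}\le L.
\end{equation}
For a put on the minimum, the average or the geometric average, one can take $L$ equal to the strike. For a call on the maximum or the average $h(S)$, one can take $\Lambda_0=2\sup_th(S_t)$. Doob's inequality and Gaussian concentration of $\log h(S_1)$ then give $\|\Lambda_0\|_{L^4}\le C(\bar b)\,\E h(S_1)$. In each case $L$ is at most a constant times the price plus the strike.

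\begin{theorem}[informal]
For every $\varepsilon>0$, Algorithm~\ref{alg} with $C(\varepsilon,\bar b)(\log 2d)^{O(\varepsilon^{-2})}$ neurons and paths exercises the American option with expected loss at most $\varepsilon L$.
\end{theorem}

The precise version is Theorem~\ref{thm:am}.

\section{Randomized versus trained hidden layers}

We now allow all weights to be chosen optimally for the given problem. The network may have any depth and any activation. Its input is the path of shocks or log-prices, and its width is that of its first hidden layer.

\begin{theorem}[informal]\label{thm:compare}
Let $L=1$, $\kappa>0$ and $k=\lceil\kappa\rceil$. In either class of problems, as $d\to\infty$, the worst-case loss of the best trained networks of width $(\log d)^\kappa$ lies between $\Er_{k+1}/32$ and $N\Er_{k+1}$, and one hidden layer achieves the upper bound. The worst-case expected loss of Algorithm~\ref{alg} with width $(\log d)^{2\kappa}$ is at most $5^N\Er_{k+1}$.
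\end{theorem}

Precise statements are proved in Appendix~\ref{app:trained}. In the general class, both kinds of network therefore have loss of order $\kappa^{-1/2}$ at the same width $(\log d)^\kappa$, for $\kappa\ge1$ and fixed $N$.

\section{Related work}

\subsection{Optimal stopping in high dimensions}

\citet{Gonon24} proves that deep ReLU networks of size polynomial in $d$ and $1/\varepsilon$ can represent continuation values. His bound is better than ours in $\varepsilon$ and also covers jump models, but it is an existence result. Ours is exponentially smaller in $d$, uses one hidden layer, and includes the training. \citet{CG} obtain a number of simulations independent of $d$ by nested conditional simulation, which must be repeated for each exercise decision. Algorithm~\ref{alg} uses unconditional paths and returns an explicit rule. Our error recursion over the dates is the standard one \citep{Egloff,Zanger}.

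\subsection{Randomized neural networks}

\citet{Gonon23} gives dimension-explicit rates for random features in linear Black--Scholes type equations. \citet{HFG} treat stochastic control, assuming a Fourier condition on a benchmark policy and exact empirical minimization.

Using gradients to choose directions is not new. It underlies active subspaces \citep{CDW}, differential machine learning in finance \citep{HS}, and the gradient-based random features of \citet{PZZ}, which are the closest precursor of \eqref{eq:neuron}. Here the gradients are those of the payoff, since the regression function is unknown, and our contribution is the bound on the width. The sampling step in Lemma~\ref{lem:ridge} is Maurey's argument as used by \citet{Barron}.

\subsection{Dimension reduction and tensor inequalities}

For independent coordinates, functions with gradients bounded in $\ell^1$ essentially depend on few coordinates \citep{Friedgut,Austin}. We use Friedgut's argument for factor models. \citet{DNOS} and \citet{Nad} sparsify suprema of Gaussian processes, with error measured against the expected supremum, which can be of order $\sqrt{\log d}$ here. The idea of controlling Hessians by the Gaussian width of the set of gradients appears in \citet{Eldan}.

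Reducing the number of variables does not by itself give our exponents. By Theorem~\ref{thm:lower}, degree $k$ requires $(\log d)^{k-1}$ linear forms, and there are of order $(\log d)^{k(k-1)}$ polynomials of degree $k$ in them. The tree inequality closes this gap. It was suggested by the cut trees of \citet{GH}, the min-cut formula for entanglement of assistance \citep{HOW} and the monogamy of entanglement. Its proof uses none of these results.

\section{Conclusion}

When its hidden weights are sampled from the deltas of the payoff, randomized least squares Monte Carlo reaches any fixed accuracy with polylogarithmically many neurons and paths, whatever the correlations. In the worst case, training can at most halve the exponent, up to constant factors in the loss. We do not know whether another sampling rule removes this factor of two, nor the best exponent for convex payoffs.

\appendix

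\section{The tree inequality}\label{app:tree}

\subsection{Definitions}

A tensor of order $j$ is an element $B$ of $(\R^D)^{\otimes j}$. Its $j$ factors are called \emph{modes}, and $|B|$ is its Euclidean norm (the Frobenius norm for matrices). View $B$ as a matrix whose rows are indexed by mode $l$. We write $\|B\|_l$ for the operator norm of this matrix and $G_l(B)$ for its product with its transpose.

A $D\times D$ matrix can act on any mode, and actions on different modes commute. If a contraction $A$ acts on mode $l$, then
\begin{equation}\label{eq:rank}
|AB|^2\le\|B\|_l^2\,\rank A.
\end{equation}

Let $\|\cdot\|_*$ be the nuclear norm. For an integer $r\ge1$ and a matrix $X$, put
\[
|X|_{(r)}=\inf\{\|X'\|_*/\sqrt r+|X''|:X=X'+X''\}.
\]
Keeping the $r$ largest singular values of $X'$ shows that $X$ is within Frobenius distance $|X|_{(r)}$ of a matrix of rank at most $r$. The \emph{slice} $B_{ll'}$ is the random matrix obtained by inserting independent standard Gaussian vectors into all modes except $l$ and $l'$. Define
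\[
\theta_r(B)^2=\sum_{l<l'}\E|B_{ll'}|_{(r)}^2,
\]
which is zero for $j=1$.

The seminorms $|\cdot|$, $\|\cdot\|_l$ and $\theta_r$ are invariant under an orthogonal matrix acting on any mode. Every contraction is a convex combination of orthogonal matrices. Hence \emph{none of these seminorms increases when a contraction acts on a mode}. We use this repeatedly.

If $B(x)$ is obtained by inserting a standard Gaussian vector $x$ into one mode, then
\begin{equation}\label{eq:insert}
\E|B(x)|^2=|B|^2,\qquad\E\,\theta_r(B(x))^2\le\theta_r(B)^2.
\end{equation}
No constant in this appendix depends on $D$ or $r$.

\subsection{Preliminary result}

Removing a mode can substantially increase only one of the remaining norms $\|\cdot\|_l$, and only by a factor of order $\sqrt r$.

\begin{lemma}\label{lem:step}
For $j\ge2$ there is $C=C(j)$ with the following property. Let $B$ have order $j$, with $|B|=1$ and $\theta_r(B)\le1/C$, and let $i$ be any mode. Then there are a mode $l_0\ne i$ and a tensor $B'$ on the modes other than $i$ such that
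\[
|B'|=1,\quad\theta_r(B')\le C\theta_r(B),\quad\|B'\|_{l_0}\le C\sqrt r\,\|B\|_{l_0},\quad\|B'\|_l\le C\|B\|_l\ \ (l\ne i,l_0).
\]
\end{lemma}

\begin{proof}
Write $u_l=\|B\|_l>0$ and $\theta=\theta_r(B)>0$. Fix $\lambda\ge1$ and insert a standard Gaussian vector $x$ into mode $i$. For $l\ne i$ define random matrices acting on mode $l$ by
\[
A_l=\chi_l\big(G_l(B(x))\big),\qquad Q_l=\mathbf 1_{(\lambda^2ru_l^2,\infty)}\big(G_l(B(x))\big),
\]
where $\chi_l(t)=(1-\lambda u_l/\sqrt t)_+$ and $\chi_l(0)=0$. Then
\begin{equation}\label{eq:cut}
\|(I-A_l)B(x)\|_l\le\lambda u_l,\qquad\|(I-Q_l)B(x)\|_l\le\lambda\sqrt r\,u_l.
\end{equation}
The trace of $G_l(B(x))$ has mean one. Thus $\E\rank A_l\le(\lambda u_l)^{-2}$ and $\E\rank Q_l\le(\lambda u_l)^{-2}/r$. Letting these matrices act on the original tensor $B$, we get from \eqref{eq:rank}
\begin{equation}\label{eq:small}
\E|A_lB|^2\le\lambda^{-2},\qquad\E|Q_lB|^2\le\lambda^{-2}/r.
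\end{equation}

\emph{Step 1: two modes are rarely affected together.} We claim that for $l\ne l'$,
\begin{equation}\label{eq:mono}
\E\langle B(x),A_lA_{l'}B(x)\rangle\le2/\lambda.
\end{equation}
Write $B(x)=\sum_sx_sB_s$ and $F_l(x)=A_lB(x)$. The tensor $F_l(x)$ results from soft thresholding the singular values of $B(x)$ in mode $l$. Soft thresholding is the proximal map of a multiple of the nuclear norm, so it is $1$-Lipschitz. Hence $|\partial_sF_l|\le|B_s|$ almost everywhere.

Since $\chi_l$ is Lipschitz and $G_l(B(x))$ is quadratic in $x$, the map $x\mapsto A_l$ is locally Lipschitz with derivative of at most linear growth. As $A_l$ and $A_{l'}$ act on different modes,
\[
\partial_s\big(A_lA_{l'}B(x)\big)=A_{l'}\partial_sF_l+A_l\partial_sF_{l'}-A_lA_{l'}B_s.
\]
By Gaussian integration by parts, the left side of \eqref{eq:mono} equals
\[
\sum_s\E\big[\langle A_{l'}B_s,\partial_sF_l\rangle+\langle A_lB_s,\partial_sF_{l'}\rangle-\langle B_s,A_lA_{l'}B_s\rangle\big].
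\]
The operator $A_lA_{l'}$ is positive semidefinite and $\sum_s|B_s|^2=1$. By Cauchy--Schwarz the sum is therefore at most $\E|A_{l'}B|+\E|A_lB|$. Now \eqref{eq:small} gives \eqref{eq:mono}.

\emph{Step 2: no mode is affected by much more than $\sqrt r$.} We claim that
\begin{equation}\label{eq:harm}
\E|Q_lB(x)|^2\le2/\lambda+2\theta^2+\sqrt{3/\lambda}.
\end{equation}
Let $X=B_{li}$ be a slice independent of $x$, with rows indexed by mode $l$. Then
\[
\E|Q_lB(x)|^2=\E|Q_lXx|^2,\qquad\E|Q_lX|^2=\E|Q_lB|^2,\qquad\E|X|^2=1.
\]
Let $P$ project onto the leading $\min(r,D)$ right singular vectors of $X$, so that $|X(I-P)|\le|X|_{(r)}$. On the event $|Px|^2\le\lambda r$,
\[
|Q_lXx|^2\le2\lambda r|Q_lX|^2+2|X(I-P)x|^2.
\]
By \eqref{eq:small}, the right side has mean at most $2/\lambda+2\theta^2$. Given $X$, the complementary event has probability at most $1/\lambda$, and $\E[|Xx|^4\mid X]\le3|X|^4$. That event therefore contributes at most $\sqrt{3/\lambda}$, which proves \eqref{eq:harm}.

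\emph{Step 3: selection.} The operators $A_l$ and $Q_l$ are symmetric, commute with each other and have spectra in $[0,1]$. With all indices different from $i$, we have
\[
I\preceq\sum_{l_0}(I-Q_{l_0})\prod_{l\ne l_0}(I-A_l)+\sum_lQ_l+\sum_{l<l'}A_lA_{l'}.
\]
Indeed, the scalar inequality is affine in each variable and clearly holds when all variables are $0$ or $1$.

Let $B^{l_0}(x)$ be the image of $B(x)$ under the $l_0$-th term of the first sum. Evaluate the inequality on $B(x)$ and take expectations. If $\lambda$ is large and $\theta$ is small in terms of $j$, then by \eqref{eq:mono} and \eqref{eq:harm} the last two sums contribute at most $1/2$. So some $l_0$ satisfies $\E\langle B(x),B^{l_0}(x)\rangle\ge1/(2j)$, and hence $\E|B^{l_0}(x)|^2\ge1/(4j^2)$. Also $\E\,\theta_r(B^{l_0}(x))^2\le\theta^2$ by \eqref{eq:insert}. Thus there is an $x$ with
\[
8j^2|B^{l_0}(x)|^2\ge1+\theta_r(B^{l_0}(x))^2/\theta^2.
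\]
By \eqref{eq:cut}, the tensor $B'=B^{l_0}(x)/|B^{l_0}(x)|$ has the stated properties.
\end{proof}

\subsection{Main inequalities}

\begin{theorem}[tree inequality]\label{thm:tree}
For $j\ge1$ there is $\gamma_j\in(0,1]$ such that every tensor $B$ of order $j$ with $|B|=1$ and $\theta_r(B)\le\gamma_j$ satisfies
\[
\text{\rm(i)}\quad\max_l\|B\|_l^2\ge\frac{\gamma_j}{r},\qquad\qquad\text{\rm(ii)}\quad\prod_{l=1}^j\|B\|_l^2\ge\frac{\gamma_j}{r^{2(j-1)}}.
\]
\end{theorem}

\begin{proof}
Both claims are trivial for $j=1$. Let $j\ge2$. For small $\gamma_j$, the hypothesis on $\theta_r$ holds at each step below.

(i) Apply Lemma~\ref{lem:step} $j-1$ times. First remove any mode. Afterwards always remove the mode $l_0$ produced by the preceding step. What remains is a unit vector on some mode $l$. This mode played the role of $l_0$ only in the last step, since otherwise it would have been removed. Hence $1\le C\sqrt r\,\|B\|_l$.

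(ii) By (i), choose $i$ with $\|B\|_i^2\ge1/(C^2r)$, and remove it by Lemma~\ref{lem:step}. Induction on $j$ gives
\[
\gamma_{j-1}r^{-2(j-2)}\le\prod_{l\ne i}\|B'\|_l^2\le C'r\prod_{l\ne i}\|B\|_l^2.
\]
Multiplying by $\|B\|_i^2$ proves the claim.
\end{proof}

The tensor in the proof of Theorem~\ref{thm:lower} shows that the exponent in (ii) is optimal. For trained networks we need a consequence of (i). Let $\|B\|_\pi$ be the least value of $\sum_s\lambda_s$ over all representations $B=\sum_s\lambda_sv_{s,1}\otimes\dots\otimes v_{s,j}$ with $\lambda_s\ge0$ and unit vectors $v_{s,l}$.

\begin{proposition}\label{prop:proj}
For $j\ge1$ and $\eta\in(0,1)$ there is $C$ such that, for every $B$ of order $j$ and every $r$, some $B'$ satisfies
\[
|B-B'|\le\eta|B|+C\theta_r(B),\qquad\|B'\|_\pi\le Cr^{(j-1)/2}|B|.
\]
\end{proposition}

\begin{proof}
For $j=1$ take $B'=B$. Let $j\ge2$ and $|B|=1$. Let $P_l$ be the spectral projection of $G_l(B)$ for eigenvalues above $\gamma_j\eta^2/r$. Its rank is $r_l\le r/(\gamma_j\eta^2)$. Write $B=B^0+B^1+\dots+B^j$, where
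\[
B^0=\prod_l(I-P_l)B,\qquad B^l=P_l\prod_{l'<l}(I-P_{l'})B.
\]
We have $\|B^0\|_l^2\le\gamma_j\eta^2/r$ for all $l$. By Theorem~\ref{thm:tree}(i), either $|B^0|\le\eta$ or $\gamma_j|B^0|<\theta_r(B^0)\le\theta_r(B)$. We discard $B^0$.

For $l\ge1$ with $r_l>0$, expand $B^l=\sum_{s\le r_l}e_s\otimes B^l(e_s)$ along mode $l$, where $(e_s)$ is an orthonormal basis of the range of $P_l$. For a uniformly random basis, homogeneity gives $\E\sum_s\theta_r(B^l(e_s))^2=\E\,\theta_r(B^l(x))^2$. By \eqref{eq:insert} we can fix a basis for which this sum is at most $\theta_r(B)^2$.

Approximate each $B^l(e_s)$ by induction. The errors for different $s$ are orthogonal, so the resulting approximation of $B^l$ has error at most $\eta+C\theta_r(B)$. Its $\pi$-norm is at most
\[
Cr^{(j-2)/2}\sum_s|B^l(e_s)|\le Cr^{(j-2)/2}\sqrt{r_l}.
\]
Sum over $l$ and replace $\eta$ by $\eta/(j+1)$.
\end{proof}

\section{Convergence of delta-randomized least squares Monte Carlo}\label{app:conv}

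\subsection{Definitions}

We assume (A), and in lemmas and proofs we rescale so that $L=1$. Put $d_*=\log(2d)$, or $d_*=\min(\log(2d),1+q)$ in a $q$-factor model.

We use standard facts on Gaussian Sobolev spaces and Wiener chaos \citep{Nualart}. Let $I_j$ be the isometry from symmetric tensors of order $j$ over $\R^{Np}$ onto the $j$-th chaos. It is determined by
\[
I_j(w^{\otimes j})=|w|^j\,\mathrm{He}_j(\langle w,\xi\rangle/|w|)/\sqrt{j!},
\]
where $\mathrm{He}_j$ is the monic Hermite polynomial. Symmetrization extends $I_j$ to a contraction on all tensors. For symmetric $T$, we have $\partial_uI_j(T)=\sqrt j\,I_{j-1}(T(u))$. By hypercontractivity and duality, the projection of $h$ onto the $j$-th chaos has $L^2$-norm at most $3^{j/2}\|h\|_{L^{4/3}}$.

Fix a date $n<N$ and write $c_n=\sum_{j\ge0}I_j(T_j)$ with symmetric $T_j$. Let $M=\E[\Delta\Delta^\top]$, where $\Delta$ is a normalized delta for date $n$. Then $0\preceq M\preceq I$.

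\subsection{Preliminary results}

\begin{lemma}\label{lem:delta}
The following hold.
\begin{enumerate}
\item[\rm(a)] $\E\|\nabla c_n\|_a^2\le1$, and hence $\sum_jj|T_j|^2\le1$.
\item[\rm(b)] $|T_j(u)|^2\le3^j\|\partial_uc_n\|_{L^{4/3}}^2\le3^jN\langle u,Mu\rangle$ for all $j\ge1$ and $u\in\R^{Np}$.
\item[\rm(c)] $\sum_{j>k}|T_j|^2\le\Er_{k+1}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f,g\in W^{1,2}$ we have $\nabla\E[f\mid\F_n]=\Pi_n\E[\nabla f\mid\F_n]$ and $\nabla\max(f,g)=\mathbf 1_{f\ge g}\nabla f+\mathbf 1_{f<g}\nabla g$. Let $\tau$ be the first date $\ell>n$ with $U_\ell=Z_\ell$. Backward induction gives
\[
\nabla c_n=\E\Big[\sum_{\ell>n}\mathbf 1_{\tau=\ell}\,\Pi_n\nabla Z_\ell\ \Big|\ \F_n\Big].
\]
Jensen's inequality yields $\|\nabla c_n\|_a\le\E[\Lambda\mid\F_n]$, which proves (a). In the same way $\E|\nabla U_{n+1}|^2\le1$.

The first inequality in (b) is hypercontractivity. For the second, the formula above and H\"older's inequality give
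\[
\|\partial_uc_n\|_{L^{4/3}}\le\|\Lambda\|_{L^4}\Big(\E\sum_{\ell>n}\frac{\langle u,\Pi_n\nabla Z_\ell\rangle^2}{|\nabla Z_\ell|^2}\Big)^{1/2}\le\sqrt{N\langle u,Mu\rangle}.
\]

In the general class, (c) follows from (a). In the Markovian class, $U_{n+1}$ is a function of $\xi_1+\dots+\xi_{n+1}$. By Mehler's formula, conditioning on $\F_n$ multiplies the norm of its $j$-th chaos by $(n/(n+1))^{j/2}\le\rho^j$. Its chaoses of degree above $k$ have total squared norm at most $1/(k+1)$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:slice}
For $j\ge1$ and $\eta>0$ there is $C=C(N,j,\eta)$ such that $\theta_r(T_j)\le\eta$ whenever $r\ge Cd_*$.
\end{lemma}

\begin{proof}
We may assume $j\ge2$. Let $y_3,\dots,y_j,z$ be independent standard Gaussian vectors in $\R^{Np}$. For $0<t\le(2j)^{-1/2}$ put $s=(j-2)t^2\le1/2$ and $u=t(y_3+\dots+y_j)$. The Hessian of $u\mapsto\E_zc_n(u+\sqrt{1-s}\,z)$ is
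\[
H=(1-s)^{-1/2}\,\E_z\big[\nabla c_n(u+\sqrt{1-s}\,z)\,z^\top\big].
\]
The nuclear norm of $H$ is the maximum of $\langle H,O\rangle$ over orthogonal matrices $O$, and each $z'=Oz$ is standard Gaussian. Moreover,
\[
\langle v,z'\rangle\le\|v\|_a\Big(\sum_{l=1}^N\max_i\langle a_i,z'_l\rangle^2\Big)^{1/2},\qquad\E\max_i\langle a_i,z'_l\rangle^2\le C\log(2d).
\]
Cauchy--Schwarz and Lemma~\ref{lem:delta}(a) give $\E\|H\|_*^2\le CN\log(2d)$. Let $H^{\rm odd}$ be the part of $H$ that is odd in each of $y_3,\dots,y_j$. It is a signed average of $H$ over sign changes of these vectors, so it obeys the same bound.

For $i\ge2$, the term $I_i(T_i)$ contributes to $H$ a chaos of degree $i-2$ in $(y_3,\dots,y_j)$, with mean squared Frobenius norm $i(i-1)s^{i-2}|T_i|^2$. Taking the odd part is an orthogonal projection that preserves each chaos. It annihilates the terms with $i<j$. From the term $i=j$ it retains only the multilinear part. Therefore
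\[
H^{\rm odd}=\sqrt{j!}\;t^{j-2}\,T_j(\cdot,\cdot,y_3,\dots,y_j)+H',\qquad
\E|H'|^2\le\sum_{i>j}i(i-1)s^{i-2}|T_i|^2\le js^{j-1}.
\]
The last step uses Lemma~\ref{lem:delta}(a) and that $(i-1)s^{i-2}$ is nonincreasing. Since $T_j$ is symmetric, all its slices have the same law, and
\[
\theta_r(T_j)\le C(j)\big(t^{2-j}\sqrt{N\log(2d)/r}+t\big).
\]
Choosing first $t$ and then $r$ proves the claim for $d_*=\log(2d)$.

In a $q$-factor model, let $e$ range over the unit idiosyncratic directions of all assets and periods. These are orthonormal. Together with the $Nq$ factor directions they span a space containing $\nabla c_n$. By the definition of $\|\cdot\|_a$, we have $\sum_e|\partial_ec_n|\le\sqrt N\|\nabla c_n\|_a$. Hence the numbers $p_e=\E|\partial_ec_n|^{4/3}$ have sum at most $N^{2/3}$.

Let $P$ project onto the span of the factor directions and the $q'$ directions with largest $p_e$. Over the remaining directions, $\sum p_e^{3/2}\le N/\sqrt{q'}$. With $P$ acting on one mode, Lemma~\ref{lem:delta}(b) gives $|(I-P)T_j|^2\le3^jN/\sqrt{q'}$. Splitting each slice as $X=PX+(I-P)X$ yields
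\[
\theta_r(T_j)\le j\big(\sqrt{(Nq+q')/r}+(3^jN/\sqrt{q'})^{1/2}\big).
\]
Choose first $q'$ and then $r$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $1\le j\le k$, let $v_1,\dots,v_k$ be random vectors of norm at most one, and let $T=\E[\alpha\,v_1\otimes\dots\otimes v_j]$ for a real random variable $\alpha$. Define a neuron by \eqref{eq:neuron} with $v_l$ in place of $\Delta_l$, and with signs and bias independent of $(\alpha,v_1,\dots,v_k)$. If $V$ is spanned by $1$ and $K$ independent copies of this neuron, then
\[
\E\dist_{L^2}(I_j(T),V)^2\le C(k)\,\E\alpha^2/K.
\]
\end{lemma}

\begin{proof}
Put $\alpha'=(2k)^j\alpha\,\zeta_1\cdots\zeta_j/j!$. Averaging over the signs shows that $\E[\alpha'w^{\otimes j}]$ is the symmetrization of $T$. Thus, for fixed $\xi$,
\[
I_j(T)=\E[\alpha'h(\langle w,\xi\rangle)],
\]
where $h$ is a polynomial of degree $j$ and parity $(-1)^j$. Its coefficients depend only on $|w|\le1/2$ and are bounded by $C(k)$.

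Let $\varphi$ be the standard Gaussian density and $\psi=h'(0)\varphi+h''\mathbf 1_{(0,\infty)}$. Taylor's formula and the identity $t=\int\varphi(b)[(t-b)_+-(-t-b)_+]\,db$ give
\[
h(t)=h(0)+\int\psi(b)\big[(t-b)_++(-1)^j(-t-b)_+\big]\,db.
\]
Here we used that $h'(0)=0$ for even $j$. Changing all signs maps $(\alpha',w)$ to $((-1)^j\alpha',-w)$ and preserves the law. Hence
\[
I_j(T)=\text{const}+\E\Big[\frac{2\alpha'\psi(b)}{\varphi(b)}\,(\langle w,\xi\rangle-b)_+\Big].
\]
Since $|w|\le1/2$, the mean of $(\langle w,\xi\rangle-b)_+^2$ over $\xi$ is at most $e^{-2b^2}$ for $b>0$, and at most $1+b^2$ for $b\le0$. So the random function inside the expectation has mean squared $L^2$-norm at most $C(k)\E\alpha^2$. The average of $K$ independent copies lies in $V$ and gives the bound.
\end{proof}

\subsection{Convergence results}

\begin{theorem}\label{thm:approx}
Let $k\ge1$, $\kappa>2(k-1)$ and $\varepsilon\in(0,1)$. There is $C=C(N,k,\kappa,\varepsilon)$ such that, if $V_n$ is spanned by $1$ and $K\ge Cd_*^\kappa$ independent delta neurons for date $n$, then
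\[
\big(\E\dist_{L^2}(c_n,V_n)^2\big)^{1/2}\le L(\Er_{k+1}+\varepsilon).
\]
\end{theorem}

\begin{proof}
Choose an integer $J\ge1$ with $2(k-1)(1+k/J)\le\kappa$. Put $\eta=\varepsilon/(2k(J+1)^{k/2})$ and $\gamma=\min_{j\le k}\gamma_j$. By Lemma~\ref{lem:slice} there is an integer $r\le Cd_*$ such that $\theta_r(T_j)\le\gamma\eta$ for $1\le j\le k$. Define $R>1$ by
\[
R^J=2\gamma^{-1}(3^kN/\eta^2)^k\,r^{2(k-1)}.
\]
Let $P_s$ be the spectral projection of $M$ for $(R^{-s-1},R^{-s}]$ if $0\le s<J$, and for $[0,R^{-J}]$ if $s=J$. For $1\le j\le k$, the tensor $T_j$ is the sum of the $(J+1)^j$ orthogonal blocks
\[
B=(P_{s_1}\otimes\dots\otimes P_{s_j})T_j.
\]
By Lemma~\ref{lem:delta}(b), $\|B\|_l^2\le3^kNR^{-s_l}$.

Suppose that $s_1+\dots+s_j\ge J$ and $|B|>\eta$. Then $\theta_r(B/|B|)\le\gamma$, and Theorem~\ref{thm:tree}(ii) gives
\[
\gamma r^{-2(k-1)}\le\prod_l\frac{\|B\|_l^2}{|B|^2}\le(3^kN/\eta^2)^kR^{-J}.
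\]
This contradicts the choice of $R$. Hence the sum $T'_j$ of the blocks with $s_1+\dots+s_j<J$ satisfies $|T_j-T'_j|\le(J+1)^{k/2}\eta=\varepsilon/(2k)$.

The tensor $T'_j$ lies in the spectral subspace of $M^{\otimes j}$ for eigenvalues above $R^{-J-k}$, and $|T'_j|\le1$. With $M^+$ the pseudoinverse, set
\[
\alpha=\langle(M^+)^{\otimes j}T'_j,\ \Delta_1\otimes\dots\otimes\Delta_j\rangle.
\]
The $\Delta_l$ are independent with second moment $M$. Therefore $\E[\alpha\,\Delta_1\otimes\dots\otimes\Delta_j]=T'_j$ and
\[
\E\alpha^2=\langle T'_j,(M^+)^{\otimes j}T'_j\rangle\le R^{J+k}\le Cd_*^\kappa.
\]
Apply Lemma~\ref{lem:ridge} for each $j\le k$, with the same neurons, and use Lemma~\ref{lem:delta}(c). This gives
\[
\big(\E\dist_{L^2}(c_n,V_n)^2\big)^{1/2}\le\Er_{k+1}+\varepsilon/2+C\sqrt{d_*^\kappa/K}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge1$, $\kappa>2(k-1)$ and $\varepsilon\in(0,1)$. There is $C=C(N,k,\kappa,\varepsilon)$ such that, for every problem satisfying (A), Algorithm~\ref{alg} with
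\[
K\ge Cd_*^\kappa,\qquad m\ge CK\log(2K),\qquad\beta=4L/\varepsilon
\]
returns a stopping time with
\[
U_0-\E Z_{\hat\tau_0}\le L\big(5^N\Er_{k+1}+\varepsilon\big).
\]
The expectation includes the hidden weights and the training paths.
\end{theorem}

\begin{proof}
Clipping preserves (A) and the Markovian class. It changes the reward of any stopping time by at most $\E\Lambda^2/\beta\le\varepsilon/4$. It therefore suffices to prove the bound for the clipped problem with $\varepsilon/2$ in place of $\varepsilon$.

Conditional expectations below are taken with the weights and training paths fixed. Let $\|\cdot\|$ be the $L^2$-norm over all randomness. Put
\[
\tilde c_n=\E[Z_{\hat\tau_{n+1}}\mid\F_n]\le c_n,\qquad D_n=\big\|U_n-\E[Z_{\hat\tau_n}\mid\F_n]\big\|.
\]
Then $D_N=0$ and $\|c_n-\tilde c_n\|\le D_{n+1}$. The difference $U_n-\E[Z_{\hat\tau_n}\mid\F_n]$ equals $(c_n-Z_n)_+$ if $Z_n\ge\hat c_n$, and $(Z_n-c_n)_++c_n-\tilde c_n$ otherwise. In both cases it is at most $|\hat c_n-c_n|+c_n-\tilde c_n$. Hence
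\begin{equation}\label{eq:prop}
D_n\le D_{n+1}+\|\hat c_n-c_n\|.
\end{equation}

We use \citet[Theorem 11.3]{GKKW}. It states that, for $m$ i.i.d.\ observations with responses bounded by $\beta$, the clipped least squares estimator over a linear space of dimension at most $K+1$ has mean squared $L^2$-error at most
\[
s^2:=C_0\beta^2(K+1)(1+\log m)/m
\]
plus $8$ times the squared distance from the regression function to that space. Here $C_0$ is universal.

Apply this conditionally on $V_n$ and on the later regressions. The regression function is $\tilde c_n$. With $A=\max_n(\E\dist_{L^2}(c_n,V_n)^2)^{1/2}$, we obtain
\[
\|\hat c_n-\tilde c_n\|\le s+\sqrt8\,(A+D_{n+1}).
\]
Together with \eqref{eq:prop}, this gives $D_n\le5D_{n+1}+s+3A$, and so $D_0\le5^N(s+A)$. For large $C$ we have $s\le5^{-N}\varepsilon/4$, and $A\le\Er_{k+1}+5^{-N}\varepsilon/4$ by Theorem~\ref{thm:approx}. The expected loss is at most $D_0$.
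\end{proof}

\begin{theorem}\label{thm:am}
In the setting of Section~\ref{sec:am}, assume \eqref{eq:am} and let $\varepsilon\in(0,1)$. There are $N$ and $k$ depending only on $\varepsilon$ and $\bar b$, a clipping level, and
\[
K,m\le C(\varepsilon,\bar b)\,(1+d_*)^{C(\bar b)/\varepsilon^2},
\]
such that Algorithm~\ref{alg} on the dates $n/N$ has expected reward within $\varepsilon L$ of the American option price.
\end{theorem}

\begin{proof}
We use a classical delay argument \citep{CW}. For a stopping time $\tau\le1$, let $\tau'=\lceil N\tau\rceil/N$. Convexity gives
\[
g(S_{\tau'})\ge g(S_\tau)+\langle\partial g(S_\tau),S_{\tau'}-S_\tau\rangle.
\]
Given the past at $\tau$, the mean of $S^i_{\tau'}$ is $S^i_\tau e^{\mu_i(\tau'-\tau)}$. By \eqref{eq:am}, replacing $\tau$ by $\tau'$ lowers the expected discounted reward by at most $C(\bar b)L/N$. So the American price exceeds the Bermudan price by at most this amount.

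Put $\xi_n=\sqrt N(W_{n/N}-W_{(n-1)/N})$ and $Z_n=e^{-r_0n/N}g(S_{n/N})$. This problem is Markovian, and $Z_n$ is locally Lipschitz in $\xi$. The subgradient inequality provides a smooth minorant touching $Z_n$ at any given point. Hence, wherever $Z_n$ is differentiable,
\[
\nabla_{\xi_l}Z_n=N^{-1/2}e^{-r_0n/N}\sum_i\sigma_iS^i_{n/N}\,\partial_ig(S_{n/N})\,a_i,\qquad l\le n.
\]
Thus (A) holds with constant $C(\bar b)L$. Take $N$ of order $1/\varepsilon$. Since $5^N\Er_{k+1}\le5^Ne^{-k/(2N)}$, some $k=O(\varepsilon^{-2})$ makes this term a sufficiently small multiple of $\varepsilon$. Apply Theorem~\ref{thm:main} with $\kappa=2k$ and a small multiple of $\varepsilon$ as accuracy.
\end{proof}

\section{Optimal width of trained networks}\label{app:trained}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $k\ge1$ and $\varepsilon>0$. For every problem satisfying (A), there are ReLU networks $\hat c_n(\xi_1,\dots,\xi_n)$ with one hidden layer of width at most $C(N,k,\varepsilon)\,d_*^{k-1}$ such that the rule in step 2d of Algorithm~\ref{alg} has loss at most $L(N\Er_{k+1}+\varepsilon)$.
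\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slice} and Proposition~\ref{prop:proj}, each $T_j$ with $1\le j\le k$ is within $\varepsilon/(2kN)$ of a tensor $T'_j$ with $\|T'_j\|_\pi^2\le Cd_*^{k-1}$. An optimal representation of $T'_j$ has the form required in Lemma~\ref{lem:ridge}, with $\alpha=\|T'_j\|_\pi$ and $v_l=0$ for $l>j$. So some network of width $Cd_*^{k-1}$ is within $\varepsilon/(2kN)$ of $I_j(T'_j)$.

We may first apply $\Pi_n$ to all vectors in the representation. This does not increase the distance to $T_j=\Pi_n^{\otimes j}T_j$, and it makes the network $\F_n$-measurable. Adding these networks and the constant $T_0$ gives $\|\hat c_n-c_n\|_{L^2}\le\Er_{k+1}+\varepsilon/N$. Now sum \eqref{eq:prop} over $n$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $k\ge2$. For all large $d$, each of the two classes contains a problem with $L=1$ and $U_0\ge\Er_k/16$ in which every stopping time $\tau$ that is a function of $K'$ linear forms of $\xi$ satisfies
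\[
\E Z_\tau\le C(k)\sqrt{K'/(\log d)^{k-1}}.
\]
\end{theorem}

\begin{proof}
Write points of $\R^p$ as $(x_1,\dots,x_{k-1},y)$ with $x_l\in\R^\nu$ and $y\in(\R^\nu)^{\otimes(k-1)}$. Let
\[
f(x,y)=\nu^{-(k-1)/2}\langle y,\ x_1\otimes\dots\otimes x_{k-1}\rangle.
\]
Under the standard Gaussian law, $f$ is a unit vector of the $k$-th chaos. Given $x$, it is centered Gaussian with standard deviation $|\nabla_yf|=\prod_l(|x_l|/\sqrt\nu)$. Also given $x$, the vector $\nabla_{x_l}f$ is centered Gaussian with covariance $\nu^{-1}\prod_{l'\ne l}(|x_{l'}|^2/\nu)\,I$. Hence, as $\nu\to\infty$,
\[
\E f_+\to(2\pi)^{-1/2},\qquad\|f\|_{L^4}\to3^{1/4},\qquad|\nabla_yf|\to1,\qquad|\nabla_xf|\to\sqrt{k-1},
\]
where the last two limits hold in $L^4$.

We take two families of vectors $a_i$. The first is a $\frac12$-net of the unit sphere of the $x$-space. The second, in the $y$-space, consists of all tensor products of $k-1$ elements of a $\frac1k$-net of the unit sphere of $\R^\nu$. At most $2(1+2k)^{\nu(k-1)}$ vectors are needed. So we can take $\nu$ proportional to $\log d$ and repeat vectors to obtain exactly $d$.

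The convex hull of a $\delta$-net of the unit sphere contains the ball of radius $1-\delta$. Since $(1-1/k)^{-(k-1)}\le e$, it follows that
\[
|\nabla f|_a\le2|\nabla_xf|+e|\nabla_yf|.
\]
Let $Y_n=(\xi_1+\dots+\xi_n)/\sqrt n$ and $Z_n=0$ for $n<N$. Let $Z_N=f(Y_N)/(6\sqrt k)$ for the Markovian class and $Z_N=f(Y_{N-1})/(6\sqrt k)$ for the general class. Since $3^{1/4}+e+2\sqrt{k-1}<6\sqrt k$, (A) holds with $L=1$ for large $d$. In both cases $c_{N-1}=\Er_kf(Y_{N-1})/6$. Therefore $U_0=\E(c_{N-1})_+\ge\Er_k/16$ for large $d$.

Finally, $Z_N=\sqrt{k!}\,I_k(B)/(6\sqrt k)$, where
\[
B=\nu^{-(k-1)/2}\sum_{s\in\{1,\dots,\nu\}^{k-1}}e_s\otimes e_{1,s_1}\otimes\dots\otimes e_{k-1,s_{k-1}}.
\]
Here $e_s$ and $e_{l,s_l}$ are the orthonormal vectors of $\R^{Np}$ that represent the coordinates of $y$ and $x_l$. Thus $\|B\|_1^2=\nu^{-(k-1)}$. Let $P$ project onto the span of the given linear forms. Then $\E[I_k(B)\mid P\xi]=I_k(P^{\otimes k}B)$, and \eqref{eq:rank} gives
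\[
\E Z_\tau=\E[Z_N\mathbf 1_{\tau=N}]\le\big\|\E[Z_N\mid P\xi]\big\|_{L^2}\le\sqrt{k!\,K'\nu^{-(k-1)}}.\qedhere
\]
\end{proof}

Networks of any depth whose first layers have width $K$ use at most $NK$ linear forms in total. Giving them the payoff as a further input does not help in this example, because it vanishes before maturity.

To obtain Theorem~\ref{thm:compare}, let $k=\lceil\kappa\rceil$, so that $k-1<\kappa<k+1$. Theorem~\ref{thm:lower} with $k+2$ in place of $k$ gives the asymptotic lower bound $\Er_{k+2}/16\ge\Er_{k+1}/32$. The upper bounds follow from Theorem~\ref{thm:upper}, and from Theorem~\ref{thm:main} with an exponent in $(2k-2,2\kappa)$, by letting first $d\to\infty$ and then $\varepsilon\to0$.

\begin{remark}\label{rem:iso}
The hidden weights must depend on the payoff. Take orthonormal $a_1,\dots,a_d$, and let $Z_n=0$ for $n<N$ and $Z_N=\langle a_i,Y_N\rangle/2$. For each $i$, this Markovian problem satisfies (A) with $L=1$ and has $U_0=\rho/\sqrt{8\pi}$. Suppose that the $NK$ hidden weight vectors have a law independent of $i$, and let $P$ project onto their span. Summed over $i$, the squared $L^2$-norms of $\E[Z_N\mid P\xi]$ are at most $NK/4$. So for some $i$, every rule based on these neurons has expected reward at most $\frac12\sqrt{NK/d}$. A small loss therefore requires $K$ of order at least $d/N$.
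\end{remark}

\begin{thebibliography}{99}
\bibitem[Austin(2016)]{Austin} T. Austin. On the failure of concentration for the $\ell^\infty$-ball. \emph{Israel J. Math.}, 211, 2016.
\bibitem[Barron(1993)]{Barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem[Becker et~al.(2019)]{BCJ} S. Becker, P. Cheridito and A. Jentzen. Deep optimal stopping. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem[Carverhill and Webber(1990)]{CW} A. Carverhill and N. Webber. American options: theory and numerical analysis. In \emph{Options: Recent Advances in Theory and Practice}. Manchester University Press, 1990.
\bibitem[Chen and Goldberg(2018)]{CG} Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
\bibitem[Constantine et~al.(2014)]{CDW} P. G. Constantine, E. Dow and Q. Wang. Active subspace methods in theory and practice. \emph{SIAM J. Sci. Comput.}, 36, 2014.
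\bibitem[De et~al.(2024)]{DNOS} A. De, S. Nadimpalli, R. O'Donnell and R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.
\bibitem[Egloff(2005)]{Egloff} D. Egloff. Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem[Eldan(2018)]{Eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 28, 2018.
\bibitem[Friedgut(1998)]{Friedgut} E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18, 1998.
\bibitem[Gomory and Hu(1961)]{GH} R. E. Gomory and T. C. Hu. Multi-terminal network flows. \emph{J. Soc. Indust. Appl. Math.}, 9, 1961.
\bibitem[Gonon(2023)]{Gonon23} L. Gonon. Random feature neural networks learn Black--Scholes type PDEs without curse of dimensionality. \emph{J. Mach. Learn. Res.}, 24, 2023.
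\bibitem[Gonon(2024)]{Gonon24} L. Gonon. Deep neural network expressivity for optimal stopping problems. \emph{Finance Stoch.}, 28, 2024.
\bibitem[Gy\"orfi et~al.(2002)]{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem[He et~al.(2026)]{HFG} G. He, D. Filipovi\'c and L. Gonon. Random feature neural networks for stochastic optimal control. arXiv:2611.30804, 2026.
\bibitem[Herrera et~al.(2024)]{HKRT} C. Herrera, F. Krach, P. Ruyssen and J. Teichmann. Optimal stopping via randomized neural networks. \emph{Front. Math. Finance}, 3, 2024. arXiv:2104.13669.
\bibitem[Horodecki et~al.(2005)]{HOW} M. Horodecki, J. Oppenheim and A. Winter. Partial quantum information. \emph{Nature}, 436, 2005.
\bibitem[Huge and Savine(2020)]{HS} B. Huge and A. Savine. Differential machine learning. arXiv:2005.02347, 2020.
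\bibitem[Kohler et~al.(2010)]{KKT} M. Kohler, A. Krzy\.zak and N. Todorovic. Pricing of high-dimensional American options by neural networks. \emph{Math. Finance}, 20, 2010.
\bibitem[Longstaff and Schwartz(2001)]{LS} F. A. Longstaff and E. S. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.}, 14, 2001.
\bibitem[Nadimpalli(2026)]{Nad} S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.
\bibitem[Nualart(2006)]{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\bibitem[Pieper et~al.(2024)]{PZZ} K. Pieper, Z. Zhang and G. Zhang. Nonuniform random feature models using derivative information. arXiv:2410.02132, 2024.
\bibitem[Tsitsiklis and Van~Roy(2001)]{TVR} J. N. Tsitsiklis and B. Van Roy. Regression methods for pricing complex American-style options. \emph{IEEE Trans. Neural Netw.}, 12, 2001.
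\bibitem[Zanger(2020)]{Zanger} D. Z. Zanger. General error estimates for the Longstaff--Schwartz least-squares Monte Carlo algorithm. \emph{Math. Oper. Res.}, 45, 2020.
\end{thebibliography}

\end{document}
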